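# The Exact Limit of Adaptive Row-and-Column Measurements for Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the error of low-rank recovery from noisy row-and-column measurements can be reduced when later measurements may depend on earlier ones. From $k$ Gaussian combinations of rows and $k$ of columns, the SVLS algorithm of Wagner and Zuk recovers an $n\times n$ matrix of rank $r$ with squared error $O(\tau^2nr/k)$, where $\tau^2$ is the noise variance. We show that at the same measurement energy, for fixed $r$ and $t\gg\sqrt{\log n}$ rounds, the minimax squared error is

$$
(1+o(1))\,\Big\lfloor\frac{(r+1)^2}{4}\Big\rfloor\; t\sinh\Big(\frac{\log n}{t}\Big)\,\frac{\tau^2}{k}.
$$

The lower bound holds for arbitrary linear measurements, with failure probability tending to one. A fast algorithm attains it using row-and-column measurements and $O(\sqrt{\log n})$ additional scalar measurements. In rank one the additional measurements are unnecessary. In every higher rank we prove that they cannot be dropped when $t\ll\log n$.

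**Keywords:** low-rank matrix recovery, row and column measurements, adaptive sensing, minimax lower bounds

## 1 Introduction

In low-rank matrix recovery one estimates $X\in\mathbb R^{n\times n}$, of rank at most $r$, from noisy linear measurements. Wagner and Zuk [1] proposed to observe

$$
B^{(R)}=A^{(R)}X+Z^{(R)},\qquad B^{(C)}=XA^{(C)}+Z^{(C)},\tag{1}
$$

so that each scalar measurement involves one column or one row of $X$. In their Gaussian Row-and-Column (GRC) design, $A^{(R)}$ has $k$ standard Gaussian rows and $A^{(C)}$ has $k$ standard Gaussian columns. For i.i.d. $N(0,\tau^2)$ noise they prove that SVLS has squared Frobenius error $O(\tau^2nr/k)$ [1, Corollary 1].

SVLS first estimates the column space of $X$, and then fits the row measurements within that space. An experimenter who controls the design could choose the row measurements after seeing this estimate, and could repeat the process. This raises two questions: (i) How small can the error become in a given number of rounds, at the same measurement energy? (ii) Is anything lost by measuring only rows and columns?

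We answer the first question exactly, for fixed rank and $t\gg\sqrt{\log n}$ rounds. With unlimited adaptivity, the factor $nr$ in the bound of [1] can be lowered to $\lfloor(r+1)^2/4\rfloor\log n$, and no further. With $t$ rounds, $\log n$ is replaced by $t\sinh(\log n/t)$.

The second question has a different answer in rank one and in higher ranks. Row-and-column measurements are exactly optimal in rank one. In higher ranks they become optimal once the singular values are approximately known, which takes only a few other measurements. On their own they are within a factor of four of the optimum, and for $t\ll\log n$ they are provably worse than it by a constant factor.

### 1.1 Prior Work

We compare earlier results by their dependence on the dimension and on the number of rounds. Write $\mathcal E$ for the sum of the squared Frobenius norms of the measurement matrices.

For designs fixed in advance, Candès and Plan [2] obtain error of order $\tau^2rn^3/\mathcal E$, and show that this order is minimax under the restricted isometry property. SVLS attains the same order. Ma, Stöger and Zhu [3] analyze further the recovery from two noisy sketches. The use of $\mathcal E$ as the budget of an adaptive scheme follows Arias-Castro, Candès and Davenport [4], who study sparse vectors.

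It is known that adaptivity can save a factor of about $n$ in low-rank problems. The closest works are those of Lattimore and Hao [5] on bandit phase retrieval and of Huang et al. [6] on low-rank bandits. Their upper and lower bounds match in the dimension up to logarithmic factors, and [6] explains heuristically why order $n^2\log n$ measurements suffice in rank one. Adaptive subspace estimation also appears, with other observation models, in [7, 8]. These works do not give a leading constant or an exact dependence on the number of rounds.

Kacham and Woodruff [9] prove that $\Omega(\log(n^2/d)/\log\log n)$ rounds are needed when each round takes $d$ measurements and all measurements are mutually orthonormal. We use their Gaussian prior, but allow any measurements, including repeated ones with fresh noise. The idea that information about a planted subspace grows at most geometrically is central to [9] and to Simchowitz, El Alaoui and Recht [10]. Our main new tool is a complex determinant that gives the exact growth rate in every rank.

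Our algorithm is a noisy subspace iteration [6, 11] with a three-term recurrence, a device familiar from accelerated power methods [12]. Its last two steps are SVLS with adapted measurement matrices, which is also the two-pass scheme of [13]. The additional measurements are rank-one projections [14]. Lemma 2 is an instance of the method of mixtures [15].

## 2 Preliminaries and Notations

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\|\cdot\|$ for the norm of a vector. The $j$-th largest singular value and eigenvalue are $\sigma_j(\cdot)$ and $\lambda_j(\cdot)$, with $\sigma_0=\infty$. The orthogonal projection onto a subspace $\mathcal T$ is $P_{\mathcal T}$.

A *measurement* with matrix $A_i$ returns $y_i=\langle A_i,X\rangle+z_i$, where the $z_i$ are i.i.d. $N(0,\tau^2)$.

**Definition 1.** In each round, a *$t$-round scheme* chooses a finite list of measurement matrices as a function of earlier responses and private randomness. After at most $t$ rounds it outputs $\hat X$. The value $t=\infty$ allows any finite number of rounds. The scheme has *energy* $\mathcal E$ if $\sum_i\|A_i\|_F^2\le\mathcal E$ for every sequence of responses. It is an *RC scheme* if every round has the form (1).

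Throughout, $r$ is fixed, $n\to\infty$, and

$$
L=\log n,\qquad t/\sqrt L\to\infty .
$$

The parameters $t,\tau,\mathcal E$ may depend on $n$. "With high probability" means with probability tending to one. Upper bounds, including $o_P$ terms, are uniform in $X$. Define

$$
\psi_t=2t\sinh(L/t),\qquad \psi_\infty=2L,\qquad
\kappa_r=\max_{1\le j\le r}j(r-j+1)=\Big\lfloor\frac{(r+1)^2}4\Big\rfloor,
$$

$$
\mathcal R^*=\kappa_r\,\psi_t\,\frac{\tau^2n^2}{\mathcal E}.\tag{2}
$$

Since $1\le\sinh(x)/x\le e^x$, we have $\psi_t\ge2L$ and $\log\psi_t=o(\sqrt L)$.

We use three standard Gaussian facts [16].

1. A $p\times q$ standard Gaussian matrix has spectral norm above $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$.
2. A 1-Lipschitz function of a Gaussian vector with covariance $\preceq I$ has variance at most one.
3. If $P$ has density $\varphi$ with respect to $N(0,I)$, then $KL(P\,\|\,N(0,I))\le\frac12E_P\|\nabla\log\varphi\|^2$.

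### 2.1 Comparison to Standard Designs

Observing $Xv$ with noise consists of the $n$ measurements with matrices $e_pv^T$, $p=1,\dots,n$. It therefore has energy $n\|v\|^2$. The GRC design has expected energy $2kn^2$, and substituting this value in (2) gives the formula in the abstract. A scheme that takes $d$ measurements of unit Frobenius norm, as in the bandit literature, has energy $d$.

## 3 Algorithms for Recovery of $X$

### 3.1 Known Block Size

Algorithm 1 seeks $J$ singular directions whose singular values are at least $h$. Let $M\in\{X,X^T\}$, let $Q$ have $J$ orthonormal columns, and let $s>0$. Applying $M$ to $(\tau\sqrt{sn}/h)Q$ and rescaling the response gives

$$
\mathrm{Meas}(M,Q,s)=\frac{MQ}{h}+\frac{Z}{\sqrt{sn}},
$$

with $Z$ standard Gaussian. This is one round of the form (1), with energy $sJ\tau^2n^2/h^2$.

> **Algorithm 1.** Input: $J\le r$, $h>0$, $\epsilon\in(0,1)$.
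>
> Let $T$ be the largest even integer not exceeding $\min(t-4,\,2L/\epsilon)$. Put $\gamma=e^{L/T}$ and $s=\gamma-\gamma^{-1}$. Let $X_\ell=X$ for even $\ell$ and $X_\ell=X^T$ for odd $\ell$.
>
> 1. Draw a uniformly random $n\times J$ matrix $\Omega$ with orthonormal columns. Set $W_{-1}=0$ and $W_0=\mathrm{Meas}(X^T,\Omega,\sqrt L)$.
> 2. For $\ell=0,\dots,T-1$, compute the QR decomposition $W_\ell=Q_\ell R_\ell$ and set
> $$W_{\ell+1}=\gamma^{-1}W_{\ell-1}+s\gamma^{-1/2}\,\mathrm{Meas}(X_\ell,Q_\ell,s)\,R_\ell .$$
> 3. Compute $W_T=Q_TR_T$. Let $\hat U$ be an orthonormal basis for the columns of $\mathrm{Meas}(X,Q_T,\sqrt L)$.
> 4. Output $\hat X=h\,\hat U\,\mathrm{Meas}(X^T,\hat U,\sqrt L)^T$.

The weights in step 2 keep the noise at a constant level, while a direction with singular value $h$ grows by a factor $\sqrt\gamma$ per round. For fixed $r$ and $\epsilon$, the algorithm measures $O(\log n)$ rows and columns. It returns $\hat X$ in factored form after $O(n\log n)$ arithmetic operations.

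### 3.2 Estimation of Unknown Block Size

The best block size depends on the singular values, which one inexpensive round can estimate.

> **Algorithm 2.** Input: a target error $\mathcal R$ and $\epsilon\in(0,1/3]$.
>
> 1. Let $q=\lceil L^{1/4}\rceil$. Draw uniformly random $n\times q$ matrices $\Omega_1,\Omega_2$ with orthonormal columns. Take the $q^2$ measurements $(\tau n/\sqrt{\mathcal R})\,uv^T$, with $u$ a column of $\Omega_1$ and $v$ a column of $\Omega_2$. Rescale the responses to obtain
> $$\frac nq\,\Omega_1^TX\Omega_2+\frac{\sqrt{\mathcal R}}q\,Z,$$
> and let $\hat\sigma_1\ge\hat\sigma_2\ge\dots$ be the singular values of this matrix.
> 2. Let $J$ be the least $j\in\{0,\dots,r-1\}$ with $\hat\sigma_{j+1}^2\le\mathcal R/(r-j)$. If there is none, let $J=r$.
> 3. If $J=0$, output $0$. Otherwise run Algorithm 1 with $h^2=(1-\epsilon)\mathcal R/(r-J+1)$.

## 4 Performance Guarantees

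All proofs are given in the Appendix.

### 4.1 Lower Bound for Arbitrary Measurements

Let $X$ be proportional to $UV^T$, with Gaussian factors. Given either factor, estimating the other is a linear Gaussian problem. We describe the information about the two factors by positive definite matrices $a$ and $b$. Each grows at a rate controlled by the other. The first lemma limits their joint growth, and the second relates information to the size of a posterior mean.

**Lemma 1.** *Let $a,b$ be real positive definite $j\times j$ matrices. Let $a'=a+\Delta a$ and $b'=b+\Delta b$, with $\Delta a,\Delta b\succeq0$. Define $\Phi(a,b)=\log|\det(a+\mathrm ib)|$. Then $\Phi(a,b)\ge\log\det a$, and:*

*(a) With $g=\operatorname{tr}(b^{-1}\Delta a)+\operatorname{tr}(a^{-1}\Delta b)$,*
$$\Phi(a',b')-\Phi(a,b)\le j\operatorname{arsinh}\frac{g}{2j}.$$

*(b) If $g'=\operatorname{tr}(b'^{-1}\Delta a)+\operatorname{tr}(a'^{-1}\Delta b)\le\frac12$, then*
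$$\Phi(a',b')-\Phi(a,b)\le\frac{g'}2+g'^2.$$

**Lemma 2.** *Let $\xi\sim N(0,I_n)$. Suppose that its conditional law, given some data, is $N(\bar\xi,\Gamma)$ with $\Gamma\preceq I$. Then for $0<\eta<1$ and $u>0$,*

$$
P\Big(\|\bar\xi\|^2>\frac{\operatorname{tr}(I-\Gamma)}{1-\eta}+\frac{2u}\eta\Big)\le e^{-u}.
$$

**Theorem 1.** *Fix $j\in\{1,\dots,r\}$ and $\epsilon\in(0,1)$. Let $X=(\sigma/n)UV^T$, where $U,V$ are independent $n\times r$ standard Gaussian matrices. If*

$$
\mathcal E\le(1-\epsilon)\,j\,\psi_t\,\tau^2n^2/\sigma^2,
$$

*then every $t$-round scheme of energy $\mathcal E$ satisfies $\|\hat X-X\|_F^2\ge(r-j+1-\epsilon)\sigma^2$ with high probability.*

### 4.2 A Matching Upper Bound

**Theorem 2.** *For large $n$, Algorithm 1 is an RC scheme with at most $t-1$ rounds and energy $(1+\epsilon)J\psi_t\tau^2n^2/h^2$. Let $0\le j\le J$ and $h\le\theta\le2h$. If $\operatorname{rank}X\le r$, $\sigma_j(X)\ge h$ and $\sigma_{j+1}(X)\le\theta$, then*

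$$
\|\hat X-X\|_F^2\le(r-j)\theta^2+o_P(h^2).
$$

**Remark 1.** The matrix in Theorem 1 has $r$ singular values $(1+o_P(1))\sigma$. For this matrix, the two theorems show that the optimal error is a staircase function of the energy. If $\mathcal E\sigma^2/(\psi_t\tau^2n^2)$ tends to a non-integer $x$, the optimal squared error is $\big(\max(r-\lfloor x\rfloor,0)+o(1)\big)\sigma^2$. Every direction has the same price, and paying part of that price gains nothing.

Maximizing over the steps of the staircase gives our main result.

**Theorem 3.** *Fix $\epsilon\in(0,1)$.*

*(i) For every $t$-round scheme of energy $\mathcal E$, there is a matrix $X$ of rank at most $r$ for which $\|\hat X-X\|_F^2\ge(1-\epsilon)\mathcal R^*$ with high probability.*

*(ii) With suitable inputs, Algorithm 2 is a $t$-round scheme of energy $\mathcal E$ such that, for every $X$ of rank at most $r$, $\|\hat X-X\|_F^2\le(1+\epsilon)\mathcal R^*$ with high probability.*

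**Remark 2.** The price of limiting the number of rounds is $\psi_t/\psi_\infty=\sinh(L/t)/(L/t)$. It is about $1.81$, $1.18$ and $1.04$ for $t=L/2$, $L$ and $2L$, respectively.

### 4.3 Row-and-Column Measurements Alone

**Theorem 4.** *(i) For every fixed $\epsilon>0$ there is a $t$-round RC scheme of energy $\mathcal E$ such that, for every $X$ of rank at most $r$, with high probability*

$$
\|\hat X-X\|_F^2\le(1+\epsilon)\frac{r^2}{\kappa_r}\,\mathcal R^*.
$$

*The factor $r^2/\kappa_r$ equals one for $r=1$ and is always less than four.*

*(ii) For every $r\ge2$ there is $\delta>0$ with the following property. If $t=o(L)$, then for every $t$-round RC scheme of energy $\mathcal E$ there is a matrix $X$ of rank at most $r$ with*

$$
P\big(\|\hat X-X\|_F^2\ge(1+\delta)\mathcal R^*\big)\ge\tfrac12-o(1).
$$

The reason for (ii) is that an RC scheme cannot detect the signal during the first third of its rounds. It must commit that part of its energy before it knows how many directions to pursue.

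## 5 Discussion

We found the exact minimax error of adaptive low-rank recovery as a function of the rank, the energy and the number of rounds. This gives the full extent to which adaptive design can improve the Gaussian-noise guarantee for SVLS. Rows and columns account for all but a vanishing fraction of the energy of an optimal scheme, although the remaining fraction can be indispensable.

Our results concern square matrices of fixed rank and $t\gg\sqrt{\log n}$. With fewer rounds, a single additional round changes $\psi_t$ by a non-negligible factor, so the first and last rounds would need a finer analysis. For $r\ge2$ we have not determined the exact constant for RC schemes, nor whether the gap in Theorem 4(ii) persists with unlimited adaptivity.

## 6 Appendix

### 6.1 Proofs for the Lower Bound

#### Proof of Lemma 1

The first claim follows from $|\det(I+\mathrm ia^{-1/2}ba^{-1/2})|\ge1$.

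(a) First consider $\Delta a=\alpha xx^T$ and $\Delta b=\beta xx^T$, with $\alpha,\beta\ge0$. Put

$$
v=(a+\mathrm ib)^{-1}x,\qquad \zeta=x^Tv,\qquad p_a=x^Ta^{-1}x,\qquad p_b=x^Tb^{-1}x.
$$

Then $\zeta=v^*av-\mathrm i\,v^*bv$. By Cauchy–Schwarz, $|\zeta|^2\le p_a\operatorname{Re}\zeta$ and $|\zeta|^2\le-p_b\operatorname{Im}\zeta$. Equivalently,

$$
|\zeta-p_a/2|\le p_a/2,\qquad |\zeta+\mathrm ip_b/2|\le p_b/2 .
$$

The update multiplies the determinant by $1+(\alpha+\mathrm i\beta)\zeta$. Since $g=\alpha p_b+\beta p_a$,

$$
|1+(\alpha+\mathrm i\beta)\zeta|\le\Big|1+\frac{\mathrm i}2(\beta p_a-\alpha p_b)\Big|+\frac g2\le\sqrt{1+\frac{g^2}4}+\frac g2=e^{\operatorname{arsinh}(g/2)}.
$$

In general, two positive semidefinite matrices are simultaneously diagonalizable by congruence. Thus $\Delta a+\mathrm i\Delta b=\sum_{l=1}^j(\alpha_l+\mathrm i\beta_l)x_lx_l^T$ with $\alpha_l,\beta_l\ge0$. Apply these $j$ updates in turn. Earlier updates only decrease the values $p_a,p_b$ of later ones, so the $j$ values of $g$ sum to at most the $g$ of the lemma. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives (a).

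(b) Both sides are invariant under real congruence. We may therefore take $a',b'$ diagonal with $a'^2+b'^2=I$. Put $N=(a'-\mathrm ib')(\Delta a+\mathrm i\Delta b)$. The increment of $\Phi$ is $-\log|\det(I-N)|$.

Since $a',b'\preceq I$, the nuclear norm of $N$ is at most $\operatorname{tr}\Delta a+\operatorname{tr}\Delta b\le g'$. The moduli of its eigenvalues therefore sum to at most $g'$. For $|z|\le\frac12$ we have $-\log|1-z|\le\operatorname{Re}z+|z|^2$, so the increment is at most $\operatorname{Re}\operatorname{tr}N+g'^2$. Finally, $a'b'\preceq I/2$ gives

$$
\operatorname{Re}\operatorname{tr}N=\operatorname{tr}(a'\Delta a)+\operatorname{tr}(b'\Delta b)\le g'/2.\qquad\square
$$

#### Proof of Lemma 2

The variable $(1-\eta)^{n/2}e^{\eta\|\xi\|^2/2}$ has mean one. Its conditional expectation is

$$
\det\Big(I+\frac\eta{1-\eta}(I-\Gamma)\Big)^{-1/2}\exp\Big(\frac\eta2\,\bar\xi^T(I-\eta\Gamma)^{-1}\bar\xi\Big)
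\ge\exp\Big(\frac\eta2\Big[\|\bar\xi\|^2-\frac{\operatorname{tr}(I-\Gamma)}{1-\eta}\Big]\Big).
$$

Apply Markov's inequality. $\square$

#### Information about the two factors

Multiply each measurement matrix by $\sigma/(n\tau)$ and each response by $1/\tau$. We may then assume that $X=UV^T$, that the noise has variance one, and that the energy is $G=\sigma^2\mathcal E/(n^2\tau^2)$. Assume in this subsection that $G=O(\psi_t)$.

We divide the measurements into $m=O(L^2)$ *epochs*.

* If $t\le L^2$, the epochs are the $t$ rounds. For an epoch $e$ put $e^*=e-1$.
* If $t>L^2$, then $G=O(L)$. We use $m=\lceil GL\rceil$ consecutive epochs, each of energy at most $1/L$, and put $e^*=e$. A measurement $A$ that crosses a boundary is replaced by several measurements $s_lA$ with $\sum s_l^2=1$. Their responses $y_l$ reproduce the original response, in distribution, as $\sum s_ly_l$.

Let $H_e$ consist of the private randomness and all matrices and responses up to the end of epoch $e$. In both cases, the matrices of epoch $e$ are determined by $H_{e^*}$. Write $i\le e$ if measurement $i$ belongs to one of the first $e$ epochs.

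The choice of the next matrix depends on $(U,V)$ only through earlier responses. Hence the likelihood of $H_e$ is proportional to $\prod_{i\le e}\exp(-(y_i-\langle A_iV,U\rangle)^2/2)$. Given $(V,H_e)$, the matrix $U$ is therefore Gaussian with covariance

$$
\Gamma_e=(I+\mathcal K_e)^{-1},\qquad \mathcal K_e=\sum_{i\le e}\operatorname{vec}(A_iV)\operatorname{vec}(A_iV)^T.
$$

Define

$$
\bar U_e=E[U\mid V,H_e],\qquad S^U_e=nI_r-E\big[(U-\bar U_e)^T(U-\bar U_e)\mid V,H_e\big].
$$

Then $0\preceq S^U_e\preceq nI$. Define $\bar V_e$ and $S^V_e$ in the same way, conditioning on $(U,H_e)$. For a measurement $i$ in epoch $e$, write $\bar U_{(i)}=\bar U_{e^*}$ and $\bar V_{(i)}=\bar V_{e^*}$.

Let $\mathcal T$ be the span of all columns of $\bar U_0,\dots,\bar U_m$, so that $\dim\mathcal T\le r(m+1)$. Put $c=e^{\sqrt L}$, $\vartheta=(L+1)/(L-1)$, and

$$
a_e=cI+\sum_{i\le e}\bar V_{(i)}^TA_i^TP_{\mathcal T^\perp}A_i\bar V_{(i)},\qquad
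b_e=cI+\sum_{i\le e}\bar U_{(i)}^TA_iA_i^T\bar U_{(i)}.\tag{3}
$$

The projection in $a_e$ prevents the energy of a measurement from being credited to both factors. The subspace $\mathcal T$ depends on the whole experiment. This causes no difficulty, because it enters only inequalities that hold for every subspace.

**Lemma 3.** *For large $n$ there is an event $\mathcal G$, of probability at least $1-n^{-4}$, on which for all $e\le m$*

$$
S^U_e\preceq\vartheta a_e,\qquad \bar U_e^T\bar U_e\preceq\vartheta a_e,\qquad \bar V_e^T\bar V_e\preceq\vartheta b_e .
$$

*Proof.* Put $\eta=1/L$. We use three estimates.

1. For a unit vector $w\in\mathbb R^r$, apply Lemma 2 to $\xi=Uw$ with $u=L^2$. With $D=\bar U_e^T\bar U_e-S^U_e/(1-\eta)$, it gives $w^TDw\le2L^3$ except with probability $e^{-L^2}$. Take a union bound over all epochs and over an $n^{-1/2}$-net of the sphere, of size at most $(3\sqrt n)^r$. Since $D\succeq-2nI$, a net point near the top eigenvector satisfies $w^TDw\ge(1-1/n)\lambda_1(D)-2$ whenever $\lambda_1(D)\ge0$. Thus
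$$
\bar U_e^T\bar U_e\preceq\frac{S^U_e}{1-\eta}+3L^3I,\tag{4}
$$
and likewise for $V$.

2. Given $(U,H_{e^*})$, the matrices $A_i(V-\bar V_{e^*})$ of epoch $e$ form a centered Gaussian vector with expected squared norm at most $rG$. Any such vector $\xi$ satisfies $E\exp(\|\xi\|^2/(4rG))\le\sqrt2$. Hence, except with probability $m\sqrt2e^{-L^2/4}$,
$$
\sum_i\|A_i(V-\bar V_{(i)})\|_F^2\le mrGL^2,\tag{5}
$$
and likewise for $\sum_i\|A_i^T(U-\bar U_{(i)})\|_F^2$.

3. We have both $I-\Gamma_e\preceq I$ and $I-\Gamma_e\preceq\mathcal K_e$. Choose an orthonormal basis $x_1,\dots,x_n$ adapted to $\mathcal T$. For a unit $w$, the number $w^TS^U_ew$ is the sum of the quadratic form $I-\Gamma_e$ over the vectors $\operatorname{vec}(x_pw^T)$. Use the first inequality for $x_p\in\mathcal T$ and the second for the rest. This gives
$$
w^TS^U_ew\le\dim\mathcal T+\sum_{i\le e}\|P_{\mathcal T^\perp}A_iVw\|^2.\tag{6}
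$$
Similarly, $w^TS^V_ew\le\sum_{i\le e}\|A_i^TUw\|^2$.

Let $\mathcal G$ be the event on which (4), (5) and their counterparts hold. Insert $V=\bar V_{(i)}+(V-\bar V_{(i)})$ into (6), and use $\|x+y\|^2\le(1+\eta)\|x\|^2+(1+L)\|y\|^2$. Since $\log G\le o(\sqrt L)$, for large $n$

$$
\dim\mathcal T+(1+L)mrGL^2+3L^3\le c.
$$

Therefore $S^U_e+3L^3I\preceq(1+\eta)a_e$, and in the same way $S^V_e+3L^3I\preceq(1+\eta)b_e$. Combining these with (4) proves the lemma. $\square$

**Lemma 4.** *Fix $j\le r$ and $\epsilon>0$, and let $\delta_n\to0$. Then*

$$
P\big(\lambda_j(a_m)\le\delta_nn\ \text{ and }\ \|\hat X-UV^T\|_F^2<(r-j+1-\epsilon)n^2\big)\to0.
$$

*Proof.* On $\mathcal G$, the first condition and $S^U_m\preceq nI$ imply

$$
\operatorname{tr}\Gamma_m=nr-\operatorname{tr}S^U_m\ge(r-j+1-2r\delta_n)n.\tag{7}
$$

The event (7) and the matrix $\tilde U=\hat XV(V^TV)^{-1}$ are both determined by $(V,H_m)$. Conditionally on these data, $\|\tilde U-U\|_F$ has second moment at least $\operatorname{tr}\Gamma_m$ and variance at most one. On (7), Chebyshev's inequality gives $\|\tilde U-U\|_F^2\ge(r-j+1-o(1))n$ with conditional probability $1-o(1)$.

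Projecting the rows of $\hat X-UV^T$ onto the span of $V$ gives

$$
\|\hat X-UV^T\|_F\ge\|(\tilde U-U)V^T\|_F\ge\sigma_r(V)\|\tilde U-U\|_F.
$$

Finally, $\sigma_r(V)^2=(1+o_P(1))n$. $\square$

#### Proof of Theorem 1

Here $G\le(1-\epsilon)j\psi_t$. Work on $\mathcal G$. Let $\Delta a_e,\Delta b_e$ be the increments of (3) in epoch $e$, and let $G_e$ be the energy of that epoch. The columns of $\bar U_{e^*}$ lie in $\mathcal T$, so Lemma 3 gives

$$
\operatorname{tr}(b_{e^*}^{-1}\Delta a_e)\le\vartheta\sum_{i\text{ in }e}\|P_{\mathcal T^\perp}A_i\|_F^2,\qquad
\operatorname{tr}(a_{e^*}^{-1}\Delta b_e)\le\vartheta\sum_{i\text{ in }e}\|P_{\mathcal T}A_i\|_F^2 .
$$

The two traces therefore sum to at most $\vartheta G_e$.

Let the columns of $\Pi\in\mathbb R^{r\times j}$ be the top $j$ orthonormal eigenvectors of $a_m$. For every $b\succ0$ we have $\Pi(\Pi^Tb\Pi)^{-1}\Pi^T\preceq b^{-1}$. The same trace bound thus holds for the compressions $\Pi^Ta_e\Pi$ and $\Pi^Tb_e\Pi$, to which we apply Lemma 1. Their potential $\Phi$ starts at $j\log(\sqrt2c)$ and ends at a value of at least $j\log\lambda_j(a_m)$.

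If $t\le L^2$, part (a) and concavity give, for large $n$,

$$
\log\frac{\lambda_j(a_m)}{\sqrt2c}\le t\operatorname{arsinh}\frac{\vartheta G}{2jt}
\le t\operatorname{arsinh}\Big(\big(1-\tfrac\epsilon2\big)\sinh\frac Lt\Big)
\le L-\frac\epsilon2\,t\tanh\frac Lt .
$$

The last step uses the tangent to $\operatorname{arsinh}$ at $\sinh(L/t)$. Note that $t\tanh(L/t)\ge\frac12\min(t,L)$.

If $t>L^2$, then $\psi_t=(2+o(1))L$ and $G_e\le1/L$. Part (b) gives

$$
\log\frac{\lambda_j(a_m)}{\sqrt2c}\le\frac{\vartheta G}{2j}\Big(1+\frac{2\vartheta}L\Big)\le\Big(1-\frac\epsilon2\Big)L .
$$

In both cases,

$$
\lambda_j(a_m)\le\sqrt2\,n\exp\Big(\sqrt L-\frac\epsilon4\min(t,L)\Big)=o(n).
$$

Lemma 4 completes the proof. $\square$

### 6.2 Proofs for the Upper Bound

#### Proof of Theorem 2

The algorithm uses $T+3\le t-1$ rounds and energy $(\psi_T+3\sqrt L)J\tau^2n^2/h^2$. The derivative of $\log(\sinh(x)/x)$ lies in $[0,1]$. Also $L/T-L/t\le\epsilon/2+o(1)$, because $L/t^2\to0$. Hence $\psi_T\le e^{\epsilon/2+o(1)}\psi_t$, which proves the energy bound. We record that

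$$
\gamma\ge e^{\epsilon/2},\qquad\gamma^T=n,\qquad T=O(L),\qquad T\to\infty.
$$

Rescale so that $h=1$. Step 4 gives

$$
\|\hat X-X\|_F^2=\|(I-\hat U\hat U^T)X\|_F^2+o_P(1).\tag{8}
$$

This settles the case $j=0$. The matrices $R_\ell$ are upper triangular, so the first $j$ columns in steps 1–3 form a run of the algorithm with block size $j$. Further columns can only reduce the residual in (8). We may thus assume $j=J\ge1$.

**1. Coordinates.** Write $X=U\Sigma V^T$, where now $U,V$ have $r$ orthonormal columns and zero singular values are allowed. Let $F_\ell=V^TW_\ell$ for even $\ell$ and $F_\ell=U^TW_\ell$ for odd $\ell$. Let $N_\ell$ be the component of $W_\ell$ orthogonal to $V$ or $U$, respectively. Put

$$
\alpha=1/\gamma,\qquad\beta=\sqrt{1-\alpha^2},\qquad\nu=s/\sqrt\gamma.
$$

Split the standard Gaussian noise of iteration $\ell$ in the same way into $Z_\ell'$ and $Z_\ell''$. Then

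$$
F_{\ell+1}=\alpha F_{\ell-1}+\nu\Sigma F_\ell+\frac\beta{\sqrt n}Z'_\ell R_\ell,\qquad
N_{\ell+1}=\alpha N_{\ell-1}+\frac\beta{\sqrt n}Z''_\ell R_\ell .
$$

Let $\mu(\sigma)$ be the positive root of $\mu^2=\nu\sigma\mu+\alpha$. It is increasing, with $\mu(0)=\gamma^{-1/2}$ and $\mu(1)=\gamma^{1/2}$. Put $\mu_i=\mu(\sigma_i(X))$, $M=\operatorname{diag}(\mu_1,\dots,\mu_r)$ and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_J)$. The matrices $\Xi_\ell=F_\ell+\alpha M^{-1}F_{\ell-1}$ satisfy

$$
\Xi_{\ell+1}=M\Xi_\ell+\frac\beta{\sqrt n}Z'_\ell R_\ell.
$$

The superscripts $\uparrow$ and $\downarrow$ denote the first $J$ rows and the remaining rows. Define

$$
K_\ell=(\Xi_\ell^\uparrow)^{-1},\qquad C_\ell=\Xi_\ell K_\ell,\qquad\Psi_\ell=F_\ell K_\ell,
$$

$$
D_\ell=\frac\beta{\sqrt n}Z'_\ell R_\ell K_\ell,\qquad\Theta_\ell=(I+\Lambda^{-1}D_\ell^\uparrow)^{-1}.
$$

The required inverses exist by the induction in part 3. We have $C_\ell^\uparrow=I$ and $K_{\ell+1}=K_\ell\Theta_\ell\Lambda^{-1}$. Consequently,

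$$
C_{\ell+1}=(MC_\ell+D_\ell)\Theta_\ell\Lambda^{-1},\qquad
\Psi_{\ell+1}=C_{\ell+1}-\alpha M^{-1}\Psi_\ell\Theta_\ell\Lambda^{-1}.\tag{9}
$$

We track the three quantities

$$
d_\ell=\|D_\ell\|_2,\qquad f_\ell=\|\Psi_\ell\|_2,\qquad p_\ell=\max(\|N_\ell K_\ell\|_2,\|N_{\ell-1}K_\ell\|_2).
$$

They satisfy $\|R_\ell K_\ell\|_2=\|W_\ell K_\ell\|_2\le p_\ell+f_\ell$.

**2. Good events.** Fix an arbitrarily small failure probability. Constants below may depend on it and on $r,\epsilon$, but not on $n$ or $X$. Outside an event of that probability, for large $n$, the following hold.

* The matrix $\sqrt nU^T\Omega$ has norm $O(1)$, and so does the inverse of its top block. Indeed, it converges in law to a standard Gaussian matrix.
* The standard Gaussian noise matrices of steps 1 and 3 have norm $O(\sqrt n)$. The component along $V$ of the one in step 1 has norm $O(1)$.
* For all $\ell<T$ we have $\|Z'_\ell\|_2=O(\ell+1)$, by Markov's inequality and a union bound.
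* For all $\ell<T$ we have $\|Z''_\ell\|_2\le\sqrt n+n^{1/4}$, and the projection of $Z''_\ell$ onto the span of $N_{\ell-1}$ has norm at most $n^{1/4}$. Here we use that the noise is independent of the past and that this span has dimension at most $J$.

We have $\sqrt nF_0=\Sigma(\sqrt nU^T\Omega)+O(L^{-1/4})$, with $\sigma_J\ge1$ and $\sigma_{J+1}\le2$. It follows that

$$
\|K_0\|_2=O(\sqrt n),\qquad f_0=\|C_0\|_2=O(1),\qquad p_0=O(\sqrt nL^{-1/4}).
$$

**3. Induction.** Suppose that $\sum_{l<\ell}d_l\le\frac12$. For $l<\ell$ we then have $\|\Theta_l-I\|_2\le2d_l$. We also have

$$
\|\Lambda^{-1}\|_2=\mu_J^{-1}\le\gamma^{-1/2},\qquad\|\alpha M^{-1}\|_2\le\gamma^{-1/2},\qquad\mu_p\le\mu_J\ \text{ for }p>J.
$$

Therefore (9) gives

$$
1+\|C^\downarrow_{l+1}\|_2\le(1+2d_l)(1+\|C_l^\downarrow\|_2),\qquad
f_{l+1}\le\|C_{l+1}\|_2+\gamma^{-1}(1+2d_l)f_l .
$$

Hence $\|C_l\|_2$ and $f_l$ are $O(1)$ for $l\le\ell$.

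Next, expand $\|N_{l+1}K_lx\|^2$ for a unit vector $x$. The last good event and $\alpha^2+\beta^2=1$ give $\|N_{l+1}K_l\|_2\le(1+2n^{-1/4})(p_l+f_l)$. Thus

$$
p_{l+1}\le\gamma^{-1/2}(1+2d_l)(1+2n^{-1/4})(p_l+f_l).
$$

Since $\gamma$ is bounded away from one, for $l\le\ell$ we obtain

$$
p_l=O\big(\gamma^{-l/2}\sqrt nL^{-1/4}+1\big),\qquad
d_l=O\big((l+1)(\gamma^{-l/2}L^{-1/4}+n^{-1/2})\big).
$$

These bounds on $d_l$ sum to $O(L^{-1/4}+T^2n^{-1/2})=o(1)$, which closes the induction. In particular,

$$
\sum_{l<T}d_l=o(1),\qquad\|W_TK_T\|_2=O(1).
$$

**4. The final subspace.** Call an index $i\le J$ *large* if $\sigma_i\ge(1+T^{-1/2})\theta$. Entrywise, (9) now gives

$$
(C_\ell)_{pi}=(\mu_p/\mu_i)^\ell(C_0)_{pi}+o(1)\quad(p>J),
$$

$$
(\Psi_{\ell+1})_{pi}=(C_{\ell+1})_{pi}-\frac{\alpha}{\mu_p\mu_i}(\Psi_\ell)_{pi}+O(d_\ell),\qquad 0<\frac\alpha{\mu_p\mu_i}\le\frac1\gamma.\tag{10}
$$

For $\sigma\ge1$,

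$$
\frac{d\log\mu}{d\log\sigma}=\frac{\mu^2-\alpha}{\mu^2+\alpha}\ge\frac{\gamma^2-1}{\gamma^2+1}.
$$

If $i$ is large and $p>J$, then $\sigma_p\le\theta$, and so $(\mu_p/\mu_i)^\ell=o(1)$ uniformly for $\ell\ge T/2$. By (10), the large columns of $\Psi_T^\downarrow$ are $o(1)$. Also by (10), $\Psi_T^\uparrow$ is within $o(1)$ of a diagonal matrix with entries in $[1-\gamma^{-1},1]$. Hence $K=K_T(\Psi_T^\uparrow)^{-1}$ satisfies

$$
V^TW_TK=\begin{pmatrix}I\\B\end{pmatrix},\qquad\|W_TK\|_2=O(1),
$$

and the large columns of $B$ are $o(1)$.

Let $Y$ be the matrix measured in step 3. Then $YR_TK=U\Sigma\binom IB+O(L^{-1/4})$ in spectral norm. Let $x$ be a unit vector orthogonal to the columns of $Y$, and put $x_i=(U^Tx)_i$. Then

$$
\sigma_ix_i=-\sum_{p>J}\sigma_px_pB_{pi}+o(1)\qquad(i\le J).
$$

For large $i$ the right side is $o(1)$. All other singular values are at most $\theta+o(1)$, so $\|X^Tx\|^2\le\theta^2+o(1)$. If in addition $x_p=0$ for every $p>J$, then $\|X^Tx\|=o(1)$.

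By the Courant–Fischer theorem, $(I-\hat U\hat U^T)X$ has all singular values at most $\theta+o(1)$, and all but $r-J$ of them are $o(1)$. Its rank is at most $r$. Together with (8), this proves the theorem. $\square$

#### Proof of Theorem 3

(i) Choose $j$ with $j(r-j+1)=\kappa_r$. Apply Theorem 1 with parameter $\epsilon/2$ and $\sigma^2=(1-\epsilon/2)j\psi_t\tau^2n^2/\mathcal E$. With high probability, the error is at least

$$
(r-j+1-\epsilon/2)\sigma^2\ge(1-\epsilon/2)^2\mathcal R^*\ge(1-\epsilon)\mathcal R^*.
$$

Some fixed $X$ has at least the average failure probability.

(ii) Run Algorithm 2 with $\mathcal R=(1+\epsilon/2)\mathcal R^*$ and a small constant $\epsilon'$. Step 1 uses energy $q^2\tau^2n^2/\mathcal R=o(\mathcal E)$. For every value of $J$, step 3 uses energy at most

$$
\frac{1+\epsilon'}{1-\epsilon'}\,J(r-J+1)\,\psi_t\frac{\tau^2n^2}{\mathcal R}\le\frac{1+\epsilon'}{1-\epsilon'}\cdot\frac{\mathcal E}{1+\epsilon/2}.
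$$

For small $\epsilon'$ and large $n$, the total is at most $\mathcal E$.

Write the SVD $X=U\Sigma V^T$. The $r\times r$ matrices $(n/q)U^T\Omega_1\Omega_1^TU$ and $(n/q)V^T\Omega_2\Omega_2^TV$ have mean $I$ and entrywise variance $O(1/q)$. The noise in step 1 has spectral norm $O_P(\sqrt{\mathcal R/q})$. Hence

$$
\hat\sigma_i=(1+o_P(1))\sigma_i(X)+o_P(\sqrt{\mathcal R}).
$$

By the choice of $J$, the following hold with high probability. If $J\ge1$, then $\sigma_J(X)\ge h$. If $J<r$, then $\sigma_{J+1}(X)^2\le\theta^2$, where $\theta^2=(1+\epsilon')\mathcal R/(r-J)$.

For $J=0$ the error is at most $r\theta^2=(1+\epsilon')\mathcal R$. For $0<J<r$ we have $h\le\theta\le2h$, and for $J=r$ we take $\theta=h$. In both of these cases Theorem 2 bounds the error by $(1+\epsilon'+o_P(1))\mathcal R$. For small $\epsilon'$ this proves (ii). $\square$

### 6.3 Proofs for Row-and-Column Measurements Alone

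#### Proof of Theorem 4(i)

Run Algorithm 1 with $J=r$, a small constant $\epsilon'$, and $h^2=(1+\epsilon')r\psi_t\tau^2n^2/\mathcal E$. Apply Theorem 2 with $\theta=h$ and with $j$ equal to the number of singular values that are at least $h$. The error is at most $(r+o_P(1))h^2$. $\square$

#### Proof of Theorem 4(ii)

We use the notation of Section 6.1, in which the epochs are now the rounds. Put $\gamma=e^{L/t}$. Then $\gamma\to\infty$ and $\psi_t=(1+o(1))t\gamma$. Let $J=\lceil r/2\rceil$, so that $J<r$ and $J(r-J+1)=\kappa_r$.

For $j\in\{J,J+1\}$, let $P_j$ be the law of the experiment under the prior of Theorem 1 with

$$
\sigma^2=\frac{(1+2\delta)\mathcal R^*}{r-j+1}.
$$

The rescaled energy is $G=\rho(1+2\delta)J\psi_t$, where $\rho=1$ under $P_J$ and $1\le\rho\le2$ under $P_{J+1}$. Lemmas 3 and 4 therefore apply to both priors.

**1. Growth in one round.** For round $\ell$, with its matrices rescaled as under $P_J$, put

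$$
\mathsf M_\ell=n\operatorname{diag}\big(A^{(C)}A^{(C)T},\,A^{(R)T}A^{(R)}\big),\qquad
x_{\ell i}=\frac{2+\vartheta\lambda_i(\mathsf M_\ell)}\gamma .
$$

The trace of $\mathsf M_\ell$ is the energy of the round, so

$$
\sum_{\ell\le t}\sum_{i\le r}x_{\ell i}\le(1+2\delta+o(1))Jt.\tag{11}
$$

A column query $v$ contributes $nvv^T$ to $\sum A_i^TA_i$ and $\|v\|^2I$ to $\sum A_iA_i^T$. Row queries are symmetric. Put $f_\ell=a_\ell+b_\ell$ and $Y=\binom{\bar V_{\ell-1}}{\bar U_{\ell-1}}$. On $\mathcal G$,

$$
f_\ell-f_{\ell-1}\preceq Y^T\Big(\rho\mathsf M_\ell+\frac GnI\Big)Y,\qquad Y^TY\preceq\vartheta f_{\ell-1}.
$$

Compress to any $j$-dimensional subspace of $\mathbb R^r$. Since $\vartheta G/n\le1$, round $\ell$ multiplies the determinant of the compression of $f$ by at most $\prod_{i\le j}(\rho\gamma x_{\ell i})$. Hence, for every $\ell\le t$ and $j\le r$,

$$
\lambda_j(f_\ell)\le2c\,\gamma^\ell\exp\Big(\frac1j\sum_{l\le\ell}\sum_{i\le j}\log(\rho x_{li})\Big).\tag{12}
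$$

**2. Every allocation fails under one of the priors.** Let $t_1=\lceil t/3\rceil$, and let $\mathcal B$ be the event

$$
\sum_{\ell\le t_1}x_{\ell,J+1}>3\delta Jt.
$$

It is determined by $H_{t_1}$.

Under $P_J$ and on $\mathcal B$, the inequality $\log x\le x-1$ and (11) give

$$
\sum_{\ell\le t}\sum_{i\le J}\log x_{\ell i}\le(-\delta+o(1))Jt.
$$

Under $P_{J+1}$ and outside $\mathcal B$, use concavity for the terms with $\ell\le t_1$ and $i=J+1$. Use $\log(2x)\le2x$ and (11) for the other terms. For $\delta$ small enough, depending only on $r$, this gives

$$
\sum_{\ell\le t}\sum_{i\le J+1}\log(\rho x_{\ell i})\le\frac t3\log(18\delta J)+3Jt\le-t.
$$

In either case (12) yields $\lambda_j(a_t)\le2n\exp(\sqrt L-\delta't)=o(n)$ on $\mathcal G$, for a constant $\delta'>0$. By Lemma 4, the error is then at least $(1+\delta)\mathcal R^*$, apart from an event of probability $o(1)$. The failure probabilities under the two priors therefore sum to at least

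$$
P_J(\mathcal B)+P_{J+1}(\mathcal B^c)-o(1).\tag{13}
$$

**3. The early rounds cannot distinguish the priors.** Let $P_0$ be the law of the experiment for $X=0$. We show that under either prior, the law of $H_{t_1}$ is within total variation distance $o(1)$ of its law under $P_0$.

Write $\bar U=\bar U_{t_1}$ and $\bar V=\bar V_{t_1}$. Apply (12) with $j=1$, together with (11), Lemma 3 and $t=o(L)$. On $\mathcal G$ this gives

$$
\|\bar U\|_2^2,\ \|\bar V\|_2^2\le\omega,\qquad\text{where }\omega=c\,\gamma^{t_1}e^{O(t)}=n^{1/3+o(1)}\text{ is deterministic.}
$$

Given the past, the response in round $\ell$ is $\zeta_\ell+z$, where $\zeta_\ell$ is the noiseless response. Its density $\varphi$ with respect to $N(0,I)$ satisfies $\nabla\log\varphi=E[\zeta_\ell\mid H_\ell]$. The third Gaussian fact of Section 2, the chain rule and Jensen's inequality bound the Kullback–Leibler divergence from $P_0$ by

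$$
\frac12\sum_{\ell\le t_1}E\big\|E[\zeta_\ell\mid H_{t_1}]\big\|^2.\tag{14}
$$

For a column query $v$ we have $E[UV^Tv\mid H_{t_1}]=E[\bar UV^Tv\mid H_{t_1}]$. The column queries therefore contribute at most

$$
E\Big[\|\bar U\|_2^2\sum_v\|V^Tv\|^2\Big].\tag{15}
$$

We have $\sum_v\|v\|^2\le G/n$. Conditioning on $(U,H_{t_1})$ gives

$$
E\sum_v\|V^Tv\|^2\le\frac Gn\big(r+E\|\bar V\|_2^2\big).
$$

Since $P(\mathcal G^c)\le n^{-4}$, Cauchy–Schwarz and Gaussian moment bounds give

$$
E\|\bar V\|_2^2\le\omega+O(1),\qquad E\big[\mathbf 1_{\mathcal G^c}\|\bar U\|_2^2\|V\|_2^2\big]=O(1).
$$

Thus (15) is $O(G\omega^2/n)=n^{-1/3+o(1)}$. The row queries satisfy the same bound, so (14) tends to zero.

By Pinsker's inequality, $P_J(\mathcal B)-P_{J+1}(\mathcal B)\to0$, and (13) is $1-o(1)$. One of the two priors, and hence some fixed matrix of rank at most $r$, has failure probability at least $\frac12-o(1)$. $\square$
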